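# Universality of Polyak Momentum: Sharp Bounds for Every Spectrum, and a Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

Scieur and Pedregosa proved that average-case optimal methods for quadratic minimization converge to Polyak momentum (PM) when the eigenvalue density is positive on an interval $[\ell,L]$ with $\ell>0$. We remove the assumption on the density and allow $\ell=0$. Let $Z$ be the part of $[\ell,L]$ where the density vanishes. We show that the inverse square root of the optimal step-size is asymptotically within $\frac14\int_Z\lambda^{-1/2}\,d\lambda$ of its Polyak value. Similar bounds hold for the ratio of momentum to step-size and, when $\ell>0$, for the error reduction at each iteration. All these bounds are attained, for every $Z$. We also prove a converse: optimal methods converge to PM for all nearly isotropic initializations *if and only if* $Z$ has measure zero.

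## 1. Introduction

Polyak momentum (Polyak, 1964) accelerates gradient descent using two numbers, the edges $\ell$ and $L$ of the Hessian spectrum. An average-case optimal method uses the whole distribution of the eigenvalues (Pedregosa and Scieur, 2020).

Scieur and Pedregosa (2020) conjectured that this extra information eventually stops mattering, so that every such method converges to PM. Their main theorem confirms this when the distribution has a positive density on $[\ell,L]$ and $\ell>0$. It does not cover spectra with gaps, densities that vanish on part of their support, or singular distributions. It also leaves open whether positivity is needed.

> **Question.** For an arbitrary spectral distribution, how far from PM can the optimal method stay? For which distributions must it converge to PM?

Our **main contribution** is an answer to both parts. We bound the asymptotic distance to PM by an explicit integral over the set where the density vanishes, and we show that the bound is best possible for every such set. When the set is null, we recover the theorem of Scieur and Pedregosa. When it is not, an arbitrarily small change in the covariance of the initialization produces an optimal step-size with no finite limit.

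### 1.1. Related work

**Average-case analysis.** Cunha et al. (2022) obtained average-case rates for $\ell=0$ under power-law assumptions at the edges. For spectra with gaps, Goujaud et al. (2022) designed momentum methods with cyclical step-sizes. Ding and Trogdon (2021) described conjugate gradient through theta functions when the density is analytic on several intervals, with square-root edges. Our bounds need no regularity.

**Rakhmanov's theorem.** The proof of Scieur and Pedregosa rests on the theorem of Rakhmanov (1983). Denisov (2004) and Nevai and Totik (2004) extended that theorem to allow isolated outliers, and the null-set case of our result follows from their work. The naive converse is false, since the recurrence coefficients of some singular measures converge (Lubinsky, 1991; Totik, 1992). Almost everywhere positivity has been characterized by $L^1$ convergence properties of the polynomials (see Li and Saff, 1990). To our knowledge, its characterization by stability under reweighting is new.

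**Reflectionless matrices.** Our main tool is the theorem of Remling (2011a), which constrains the limit points of recurrence coefficients for any measure. Trace formulas based on the argument of a Green's function go back to Craig (1989) and Gesztesy and Simon (1996). Lower bounds on off-diagonal coefficients in terms of the absolutely continuous spectrum appear in Deift and Simon (1983), Poltoratski and Remling (2009) and Remling (2011b). Our lower bound on $q_t$ below is of that known type. We add a trace formula giving two-sided bounds for the parameters and the rate, their attainment, and the converse.

**Notation.** We write $|A|$ for Lebesgue measure and $\mu'$ for the density of the absolutely continuous part of $\mu$. The *essential support* of a measure is the set of accumulation points of its support. A *Herglotz function* is an analytic map of the open upper half-plane into itself. Such a function has finite, nonzero boundary values almost everywhere (a.e.).

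## 2. Average-Case Analysis for General Spectra

We minimize
$$
f(\boldsymbol x)=\tfrac12(\boldsymbol x-\boldsymbol x^\star)^\top \boldsymbol H(\boldsymbol x-\boldsymbol x^\star),
$$
where $\boldsymbol H$ is a random $d\times d$ positive definite matrix. A first-order method with predetermined coefficients satisfies $\boldsymbol x_t-\boldsymbol x^\star=P_t(\boldsymbol H)(\boldsymbol x_0-\boldsymbol x^\star)$, where $P_t$ is a polynomial of degree at most $t$ with $P_t(0)=1$.

### 2.1. Spectral distributions and reweightings

Let $\mu=\mathbb E[\frac1d\sum_i\delta_{\lambda_i}]$ be the expected distribution of the eigenvalues of $\boldsymbol H$. Its normalization plays no role, so we work with finite measures.

**Definition 1.** A *spectral distribution* is a finite measure $\mu$ with compact support in $[0,\infty)$ and $\mu(\{0\})=0$, whose essential support has at least two points. We denote the extreme points of the essential support by $0\le\ell<L$, and set
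$$
Z=\{\lambda\in[\ell,L]:\mu'(\lambda)=0\},\qquad \Sigma=[\ell,L]\setminus Z .
$$

Thus $\mu$ may have gaps, a singular part, and isolated atoms outside $[\ell,L]$. If $\ell>0$, then $0\notin\operatorname{supp}\mu$, because an isolated point of the support is an atom.

**Definition 2.** A *reweighting* is a function $\varphi\in L^1(\mu)$ that is positive $\mu$-a.e.

The measure $\varphi\mu$ has the same $\ell$ and $L$ as $\mu$, and the same $Z$ up to a null set. Reweightings describe the initialization. If $\mathbb E[(\boldsymbol x_0-\boldsymbol x^\star)(\boldsymbol x_0-\boldsymbol x^\star)^\top\mid \boldsymbol H]=\varphi(\boldsymbol H)/d$, then taking traces gives
$$
\mathbb E\|\boldsymbol x_t-\boldsymbol x^\star\|^2=\int P_t^2\,\varphi\,d\mu .
$$
An isotropic initialization corresponds to a constant $\varphi$.

**Definition 3.** A *band set* is a finite union of disjoint compact intervals of positive length. It is *nonresonant* if the masses that its logarithmic equilibrium measure gives to these intervals are linearly independent over $\mathbb Q$.

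For any number of intervals, almost every choice of endpoints gives a nonresonant set (Christiansen et al., 2019).

### 2.2. Optimal methods

**Theorem 1** (Pedregosa and Scieur, 2020). *The minimizers $P_t$ of $\int P^2d\mu$, subject to $\deg P\le t$ and $P(0)=1$, are the orthogonal polynomials of $\lambda\,d\mu(\lambda)$ normalized at $0$. They satisfy*
$$
P_t=(1+m_t-h_t\lambda)P_{t-1}-m_tP_{t-2},\qquad m_1=0, \tag{1}
$$
*and the optimal method is*
$$
\boldsymbol x_t=\boldsymbol x_{t-1}+m_t(\boldsymbol x_{t-1}-\boldsymbol x_{t-2})-h_t\nabla f(\boldsymbol x_{t-1}).
$$

In the notation of Scieur and Pedregosa, the momentum is $m_t=a_t-1$ and the step-size is $h_t=-b_t$. For fixed $t$, both are continuous functions of finitely many moments of $\mu$. So is the optimal error $e_t=\int P_t^2d\mu$.

### 2.3. Polyak momentum

PM uses the constant parameters
$$
h_\star=\Big(\frac{2}{\sqrt L+\sqrt\ell}\Big)^2,\qquad m_\star=\Big(\frac{\sqrt L-\sqrt\ell}{\sqrt L+\sqrt\ell}\Big)^2 .
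$$
We compare methods in the coordinates
$$
p_t=\frac1{\sqrt{h_t}},\qquad q_t=\sqrt{\frac{m_t}{h_t}},
$$
in which PM becomes $p_\star=\frac12(\sqrt L+\sqrt\ell)$ and $q_\star=\frac12(\sqrt L-\sqrt\ell)$. Convergence of $(h_t,m_t)$ to $(h_\star,m_\star)$ is equivalent to convergence of $(p_t,q_t)$ to $(p_\star,q_\star)$.

## 3. Which Spectra Lead to Polyak Momentum?

> **Theorem 2 (Main result).** Let $\mu$ be any spectral distribution, and let
> $$\gamma=\frac14\int_Z\frac{d\lambda}{\sqrt\lambda}.$$
>
> **(i) Bounds.** The optimal method satisfies
> $$
> \begin{aligned}
> p_\star-\gamma&\le\liminf_{t\to\infty} p_t\le\limsup_{t\to\infty} p_t\le p_\star+\gamma,\\
> q_\star-\gamma&\le\liminf_{t\to\infty} q_t\le\limsup_{t\to\infty} q_t\le q_\star+\gamma.
> \end{aligned}
> $$
>
> **(ii) Attainment.** The four outer inequalities are equalities:
>
> - **(a)** for $\mu$ itself, if its essential support is a nonresonant band set in $(0,\infty)$ on which $\mu'>0$ a.e.;
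> - **(b)** for $\varphi\mu$, with $\varphi$ in an $L^1(\mu)$-dense $G_\delta$ set of reweightings, if $\operatorname{supp}\mu$ is any band set.
>
> **(iii) Dichotomy.** If $|Z|=0$, the optimal method for $\varphi\mu$ converges to PM for every reweighting $\varphi$. If $|Z|>0$, the reweightings for which the optimal step-size has no finite limit form an open dense set for the distance $\|\log\varphi-\log\psi\|_\infty$.

In particular, fix any $\varepsilon>0$. The optimal method converges to PM for all initializations with $1\le\varphi\le1+\varepsilon$ if and only if $|Z|=0$.

**Remark 1.** Every Borel set $Z\subset[\ell,L]$ occurs in case (b): take Lebesgue measure on $[\ell,L]\setminus Z$ and add atoms on a countable dense subset of $(\ell,L)$. Hence no bound on $p_t$ or $q_t$ that depends only on $\ell$, $L$ and $Z$ can improve on (i).

The idea behind (i) is to write each limit point of $p_t$ or $q_t$ as the integral of a function with values in $[0,1]$. This function is determined everywhere except over $Z$. The proof is organized as follows.

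- Step 0 states the known results we use.
- Step 1 identifies $p_t$ and $q_t$ with entries of a Jacobi matrix.
- Step 2 proves the trace formula and part (i).
- Step 3 constructs extremal matrices and proves part (ii).
- Step 4 proves part (iii).

### Step 0: Definitions and known results

A *Jacobi matrix* is a bounded, real, symmetric, tridiagonal matrix with nonnegative off-diagonal entries. It is indexed by $\{0,1,\dots\}$, or by $\mathbb Z$ if it is *two-sided*. For a finite measure $\tau$ with infinite compact support, $J(\tau)$ is the matrix of multiplication by $x$ in the basis of orthonormal polynomials. Its spectrum is $\operatorname{supp}\tau$.

A *right limit* of $J$ is a two-sided matrix $B$ with $B_{ij}=\lim_nJ_{i+k_n,j+k_n}$ for some $k_n\to\infty$. Every sequence $k_n\to\infty$ has a subsequence along which these limits exist.

Let $B$ be a two-sided Jacobi matrix, let $G(z)=(B-z)^{-1}$, and fix $k$ with $c=B_{k-1,k}>0$. Let $B_-$ and $B_+$ be the restrictions of $B$ to the indices $<k$ and $\ge k$. The functions
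$$
u_-(z)=c\,[(B_--z)^{-1}]_{k-1,k-1},\qquad u_+(z)=c\,[(B_+-z)^{-1}]_{kk}
$$
are Herglotz, with $u_\pm(z)\sim-c/z$ at infinity. The Schur complement formula gives
$$
\begin{pmatrix}G_{k-1,k-1}&G_{k-1,k}\\ G_{k,k-1}&G_{kk}\end{pmatrix}
=\frac1{c\,(1-u_-u_+)}\begin{pmatrix}u_-&-u_-u_+\\-u_-u_+&u_+\end{pmatrix}. \tag{2}
$$

A matrix $B$ with positive off-diagonal entries is *reflectionless on* $A$ if
$$
u_-(x+i0)\,\overline{u_+(x+i0)}=1\quad\text{for a.e. }x\in A.
$$
This condition does not depend on $k$. It is equivalent to $\operatorname{Re}G_{jj}(x+i0)=0$ a.e. on $A$ for all $j$ (Teschl, 2000, Ch. 8; Simon, 2011, Ch. 7).

**Theorem 3** (Right limits). *Let $\tau$ be a finite measure with infinite compact support.*

1. (Last and Simon, 2006.) *The essential support of $\tau$ is the closure of the union of the spectra of the right limits of $J(\tau)$.*
2. (Dombrowski, 1978; Remling, 2011a.) *If $|\{\tau'>0\}|>0$, every right limit has positive off-diagonal entries and is reflectionless on $\{\tau'>0\}$.*

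By the first statement and polynomial approximation, a right limit along $k_n$ satisfies
$$
g(J(\tau))_{i+k_n,j+k_n}\to g(B)_{ij}\quad\text{for every }g\text{ continuous on }\operatorname{supp}\tau. \tag{3}
$$

For a band set $E$, let $\mathcal T(E)$ be the set of two-sided Jacobi matrices that have spectrum in $E$ and are reflectionless on $E$. We give it the topology of entrywise convergence.

**Theorem 4** (Isospectral torus; Sodin and Yuditskii, 1997; Simon, 2011, Chs. 5, 7 and 9). *The set $\mathcal T(E)$ is a torus on which the shift of indices acts as a translation, with frequencies given by the equilibrium masses of the intervals of $E$. In particular, if $E$ is nonresonant, every orbit of the shift is dense.*

### Step 1: The parameters as matrix entries

We use the classical symmetrization of a measure on the half-line (Chihara, 1978). Let $\sigma$ be the even measure on $\mathbb R$ defined by
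$$
\int g(x^2)\,d\sigma(x)=\int g(\lambda)\,\lambda\,d\mu(\lambda).
$$
Its essential support lies in $\{\sqrt\ell\le|x|\le\sqrt L\}$, and $\{\sigma'>0\}=\{x:x^2\in\Sigma\}$ up to a null set. Its orthonormal polynomials $S_k$ have the parity of $k$ and satisfy
$$
xS_k=c_{k+1}S_{k+1}+c_kS_{k-1},\qquad c_0=0. \tag{4}
$$

For a Jacobi matrix $B$ with zero diagonal, define the Jacobi matrix $\check B$ by $\check B_{ij}=(B^2)_{2i,2j}$. If $Q_t$ are the orthonormal polynomials of $\lambda\mu$, then $S_{2t}(x)=Q_t(x^2)$. This operation therefore sends $J(\sigma)$ to $J(\lambda\mu)$.

If $B$ has zero diagonal and is invertible, set $\chi_k=B_{k-1,k}(B^{-1})_{k-1,k}$. The diagonal entries of $BB^{-1}=I$ give
$$
\chi_k+\chi_{k+1}=1. \tag{5}
$$
We say that $B$ obeys the *parity rule* if $\chi_k=1$ for odd $k$ and $\chi_k=0$ for even $k$.

**Lemma 1.** *We have $p_t=c_{2t-1}$ and $q_t=c_{2t-2}$. If $\ell>0$, every right limit of $J(\sigma)$ along even indices obeys the parity rule.*

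*Proof.* Evaluating (4) at zero gives $c_{2t}S_{2t}(0)=-c_{2t-1}S_{2t-2}(0)$. Applying (4) twice gives
$$
x^2S_{2t-2}=c_{2t-1}c_{2t}S_{2t}+(c_{2t-1}^2+c_{2t-2}^2)S_{2t-2}+c_{2t-2}c_{2t-3}S_{2t-4}.
$$
Divide by $S_{2t-2}(0)$ and use $P_t(x^2)=S_{2t}(x)/S_{2t}(0)$ to obtain
$$
\lambda P_{t-1}=-c_{2t-1}^2P_t+(c_{2t-1}^2+c_{2t-2}^2)P_{t-1}-c_{2t-2}^2P_{t-2}.
$$
Comparison with (1) yields $h_t=c_{2t-1}^{-2}$ and $m_t=c_{2t-2}^2/c_{2t-1}^2$.

If $\ell>0$, then $J(\sigma)$ is invertible, and its first row gives $\chi_1=1$. By (5) it obeys the parity rule. The rule passes to right limits by (3) with $g(x)=1/x$. ∎

### Step 2: A trace formula

We work with the geometric mean $F=\sqrt{u_-}\sqrt{u_+}$, using principal square roots. It is Herglotz, because its argument is the average of two numbers in $(0,\pi)$.

**Lemma 2.** *Let $B$ be a two-sided Jacobi matrix with $c=B_{k-1,k}>0$. There is a function $\xi:\mathbb R\to[0,1]$ such that*
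$$
W(z):=\frac{1+F(z)}{1-F(z)}=\exp\int\frac{\xi(x)}{x-z}\,dx,\qquad c=\frac12\int\xi(x)\,dx. \tag{6}
$$
*Almost everywhere, it has the following properties.*

1. *$\xi=0$ outside the convex hull of the spectrum of $B$.*
2. *$\xi=\frac12$ on any set where $B$ is reflectionless.*
3. *Suppose $B$ has zero diagonal, has no spectrum in $(-a,a)$ for some $a>0$, and obeys the parity rule. Then $\xi=\chi_k$ on $(-a,a)$.*

*Proof.* The function $W$ is Herglotz. Define $\xi(x)=\frac1\pi\arg W(x+i0)$ and $T=\frac12(W+W^{-1})$. By (2),
$$
T=\frac{1+u_-u_+}{1-u_-u_+}=1-2c\,G_{k-1,k},\qquad T^2-1=4c^2\,G_{k-1,k-1}\,G_{kk}. \tag{7}
$$
On the real line outside the spectrum, $T$ is real and continuous. At such points, if $|T|\ge1$, the equation $W^2-2TW+1=0$ shows that $W(x+i0)$ is real and has the sign of $T$.

Outside the convex hull of the spectrum, $G_{k-1,k-1}$ and $G_{kk}$ have the same sign, so $|T|\ge1$. Since $T\to1$ at $\pm\infty$, we have $T\ge1$ there. This proves property 1.

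Where $B$ is reflectionless, $|F|=1$. Hence $\operatorname{Re}W=(1-|F|^2)/|1-F|^2=0$ a.e., which proves property 2.

Under the hypotheses of property 3, the spectral measure $\omega_j$ of $B$ at each index $j$ is even. Thus
$$
G_{jj}(x)=x\int\frac{d\omega_j(y)}{y^2-x^2}
$$
has the sign of $x$ on $(-a,a)$. So $|T|\ge1$ on this interval, and $T$ keeps the sign of $T(0)=1-2\chi_k$. This proves property 3.

Finally, the bounded harmonic function $\arg W$ is the Poisson integral of $\pi\xi$, and $\xi$ has compact support. Therefore $\log W(z)-\int\frac{\xi(x)}{x-z}dx$ is constant. Letting $z\to i\infty$, where $\log W(z)\sim-2c/z$, gives both identities in (6). ∎

**Proof of (i).** By Lemma 1, any limit point $c$ of $p_t$ or $q_t$ is an entry $B_{k-1,k}$ of a right limit $B$ of $J(\sigma)$ along even indices. The index $k$ is odd for $p_t$ and even for $q_t$. Write $c_\star$ for $p_\star$ or $q_\star$ accordingly.

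Suppose $c>0$. By Theorem 3 and Lemmas 1 and 2,

- $\xi=0$ for $|x|>\sqrt L$;
- $\xi=\frac12$ for $x^2\in\Sigma$;
- $\xi=1_{\{k\text{ odd}\}}$ for $|x|<\sqrt\ell$.

Substituting these values into (6) gives
$$
c=c_\star+\frac12\int_{\{x:\,x^2\in Z\}}\Big(\xi(x)-\frac12\Big)dx. \tag{8}
$$
The domain of integration has measure $\int_Z\lambda^{-1/2}d\lambda=4\gamma$. Hence $|c-c_\star|\le\gamma$.

If $c=0$, Theorem 3 forces $|\Sigma|=0$, so $\gamma=q_\star$. The parity rule forces $k$ to be even or $\ell$ to be zero. In both cases $c_\star=q_\star$, and the bound holds. ∎

### Step 3: The bounds are attained

By (8), the extreme values correspond to $\xi\equiv0$ and $\xi\equiv1$ over $Z$. We first build matrices with these functions $\xi$.

**Lemma 3.** *Let $A$ be a band set and $k\in\mathbb Z$. Let $\xi$ equal $\frac12$ on $A$, vanish outside the convex hull of $A$, and equal a constant $0$ or $1$ on each gap. Then some $B\in\mathcal T(A)$ satisfies (6) at the index $k$ with this $\xi$.*

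*If moreover $\xi$ is even and $0\notin A$, then $B$ has zero diagonal and $\chi_k=\xi(0)$.*

*Proof.* Define $W$ and $c$ by the integrals in (6), and set $F=(W-1)/(W+1)$. The function $F$ is Herglotz, is real outside the convex hull of $A$, and satisfies $F\sim-c/z$. In the interior of $A$, its boundary values are nonreal and have modulus one. Thus $F/c$ is the Stieltjes transform of a probability measure $\tau$ with infinite compact support.

Let $B$ consist of a copy of $J(\tau)$ on the indices $\ge k$ and its mirror image on the indices $<k$, joined by $B_{k-1,k}=c$. Then $u_-=u_+=F$, so $B$ is reflectionless on $A$. By (2),
$$
G_{k-1,k-1}=G_{kk}=\frac{W-W^{-1}}{4c}.
$$
This function extends continuously, with real values, to $\mathbb R\setminus A$. The basis vectors at $k-1$ and $k$ are jointly cyclic, so the spectrum of $B$ lies in $A$.

If $\xi$ is even, then $W(-z)=1/W(z)$. So $F$ is odd, $\tau$ is even, and the diagonal of $B$ vanishes. If also $0\notin A$, then $W(i0)=e^{i\pi\xi(0)}$, and (7) gives $\chi_k=\xi(0)$. ∎

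**Proof of (ii)(a).** Let $E$ be the essential support of $\mu$. By Theorem 3, the right limits of $J(\lambda\mu)$ form a nonempty, closed, shift-invariant subset of $\mathcal T(E)$. Theorem 4 then shows that
$$
\text{every element of }\mathcal T(E)\text{ is a right limit of }J(\lambda\mu). \tag{9}
$$

Let $A=\{x:x^2\in E\}$ and $k\in\{0,1\}$. Apply Lemma 3 with $\xi=k$ on the central gap, and with $\xi$ equal to $0$ on all other gaps or to $1$ on all of them. By (5), the resulting matrix $B$ obeys the parity rule. By the computation in (8), the four choices give the four values $p_\star\pm\gamma$ and $q_\star\pm\gamma$ for $B_{k-1,k}$. It remains to show that $B$ is a right limit of $J(\sigma)$ along even indices.

The spectrum of $\check B$ lies in $E$, and
$$
[(B-z)^{-1}]_{2i,2i}=z\,[(\check B-z^2)^{-1}]_{ii}.
$$
Hence $\check B\in\mathcal T(E)$. By (9), $\check B$ is a right limit of $J(\lambda\mu)$ along some sequence $t_n$. Along a subsequence of $2t_n$, the matrix $J(\sigma)$ has a right limit $B'$. It obeys the parity rule and satisfies $\check B'=\check B$.

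These two properties force $B'=B$. Indeed, write $b_j=B_{j-1,j}$. Using $B^{-1}=B^{-2}B$, we have
$$
1=\chi_{2i+1}=b_{2i+1}^2(\check B^{-1})_{ii}+\check B_{i,i+1}(\check B^{-1})_{i,i+1},
\qquad \check B_{i,i+1}=b_{2i+1}b_{2i+2}.
$$
Since $(\check B^{-1})_{ii}>0$, these equations determine every $b_j$ from $\check B$. The same equations hold for $B'$. ∎

**Proof of (ii)(b).** Within the closed cone of nonnegative functions in $L^1(\mu)$, the reweightings are the intersection of the open sets $\{\varphi:\mu(\varphi=0)<1/n\}$. They therefore form a Baire space. We treat the bound $p_\star+\gamma$, the other three being identical. The sets
$$
U_n=\{\varphi:\ |p_t(\varphi\mu)-p_\star-\gamma|<1/n\ \text{ for some }t\ge n\}
$$
are open. By (i) and Baire's theorem, it suffices to show that each is dense.

Fix a reweighting $\varphi_0$ and $\varepsilon>0$. Let $O$ be the interior of $\operatorname{supp}\mu$. It is contained in $(0,\infty)$ and has finite boundary $\partial O$. The measure $\mu$ is carried by the union of $\Sigma$ and a Lebesgue-null set. By inner regularity, there is a compact set $C\subset O$ with
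$$
\int_{O\setminus C}\varphi_0\,d\mu<\varepsilon,\qquad |C\setminus\Sigma|=0,\qquad|\Sigma\setminus C|<\varepsilon .
$$
Choose a band set $E\subset O$ whose interior contains $C$, with
$$
|E\setminus C|<\varepsilon,\qquad\min E<\ell+\varepsilon,\qquad\max E>L-\varepsilon.
$$
These are open conditions on the endpoints, so we may take $E$ nonresonant. Let $\upsilon$ be the uniform probability measure on $E$, and put
$$
\nu=\varphi_0\,1_{C\cup\partial O}\,\mu+\varepsilon\upsilon .
$$

Case (a) applies to $\nu$. Its edges are within $\varepsilon$ of $\ell$ and $L$, and its zero set differs from $Z$ by a set of measure at most $4\varepsilon$. Since $\lambda^{-1/2}$ is integrable on $[0,L]$, it follows that $\limsup_tp_t(\nu)\to p_\star+\gamma$ as $\varepsilon\to0$. For every small $\varepsilon$ we can thus fix $t\ge n$ with $|p_t(\nu)-p_\star-\gamma|<1/n$.

Because $E\subset\operatorname{supp}\mu$, the measure $\upsilon$ is a weak limit of probability measures $\psi_j\mu$ with $\psi_j>0$. To obtain them, cut $E$ into short intervals, rescale $\mu$ on each to match its $\upsilon$-mass, and mix in a vanishing multiple of $\mu$. Set
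$$
\varphi_j=\varphi_0\,1_{C\cup\partial O}+\varepsilon\psi_j .
$$
Then $\|\varphi_j-\varphi_0\|_{L^1(\mu)}\le2\varepsilon$. The moments of $\varphi_j\mu$ converge to those of $\nu$, so $p_t(\varphi_j\mu)\to p_t(\nu)$. Hence $\varphi_j\in U_n$ for large $j$. ∎

### Step 4: Positivity is necessary

**Lemma 4.** *Suppose that, for some $\varepsilon>0$, the step-size $h_t(\varphi\mu)$ has a finite limit whenever $1\le\varphi\le1+\varepsilon$. Then $|Z|=0$.*

*Proof.* Taking $\varphi=1$ shows that $c_{2t+1}\to p$ for some $p>0$. Define the even functions
$$
D_t=S_{2t+1}^2-S_{2t}^2,\qquad\text{so that }\ \|D_t\|_{L^1(\sigma)}\le2 .
$$

*The functions $D_t$ are uniformly integrable.* Fix a symmetric Borel set $A$. For $s\ge0$, the measure $(1+s1_A)\sigma$ is the symmetrization of $\varphi_s\mu$, where $\varphi_s(\lambda)=1+s1_A(\sqrt\lambda)$. Let $N_k(s)$ be the least squared norm, for this measure, of a monic polynomial of degree $k$. Expanding in $S_0,\dots,S_k$ gives
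$$
\frac{N_k(0)}{N_k(s)}=v_k(s):=[(I+sM_k)^{-1}]_{kk},\qquad M_k=\Big(\int_AS_iS_j\,d\sigma\Big)_{0\le i,j\le k}.
$$
Since $c_k^2=N_k/N_{k-1}$, Lemma 1 yields
$$
\frac{h_{t+1}(\varphi_s\mu)}{h_{t+1}(\mu)}=\frac{v_{2t+1}(s)}{v_{2t}(s)} .
$$

We have $\|M_k\|\le1$, so $|v_k(s)-1|\le\frac12$ for complex $s$ with $|s|<\frac13$. The ratios on the right are thus analytic and uniformly bounded on this disc. By hypothesis they converge for all small $s>0$. By Vitali's convergence theorem, their derivatives at zero converge too. These derivatives equal $-\int_AD_t\,d\sigma$.

As $D_t$ and $\sigma$ are even, $\int_AD_t\,d\sigma$ converges for every Borel set $A$. The Vitali–Hahn–Saks theorem now gives
$$
\sup_t\int_A|D_t|\,d\sigma\to0\quad\text{as }\sigma(A)\to0. \tag{10}
$$

*The right limits have period two.* Approximating $x^2$ uniformly by simple functions shows that
$$
\int x^2D_t\,d\sigma=c_{2t+2}^2-c_{2t}^2
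$$
converges. The limit is zero, because $c_{2t}$ is bounded. Hence the limit points of $c_{2t}$ form an interval $[q_-,q_+]$. The right limits of $J(\sigma)$ are exactly the zero-diagonal matrices whose off-diagonal entries alternate between $p$ and some $q\in[q_-,q_+]$.

For such a matrix $B$, the matrix $\check B$ has constant diagonal $p^2+q^2$ and constant off-diagonal $pq$. So the spectral measure $\omega_q$ of $B$ at any index is the law of $\pm|p+qe^{i\theta}|$, with a uniform sign and a uniform angle. Its support is $\pm I_q$, where $I_q=[\,|p-q|,\,p+q\,]$. If $q>0$, it is equivalent to Lebesgue measure on this support.

The union of the intervals $I_q$ is a continuous image of $[q_-,q_+]\times[0,\pi]$, so it is a compact interval. By Theorem 3 it equals $[\sqrt\ell,\sqrt L]$. A point $x>0$ lies in $I_q$ exactly when $|x-p|\le q\le x+p$. Hence the countably many $q\in[q_-,q_+]$ that are rational or equal to $q_\pm$ already cover every positive point of the union. Since $I_0$ is a single point, it suffices to show that $\sigma'>0$ a.e. on $I_q$ for each positive $q\in[q_-,q_+]$.

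*The density is positive on $I_q$.* Choose $t_n\to\infty$ with $c_{2t_n}\to q$. Consider real numbers $y_0,\dots,y_3$, with $(y_0,y_1)\ne(0,0)$, that satisfy the limiting recurrence
$$
xy_1=py_0+qy_2,\qquad xy_2=qy_1+py_3 .
$$
If $y_1=\eta y_0$ and $y_3=\eta'y_2$ for signs $\eta,\eta'$, then eliminating $y_2$ gives $(x-\eta p)(x-\eta'p)=q^2$. Therefore, outside a finite set of values of $x$,
$$
|y_1^2-y_0^2|+|y_3^2-y_2^2|>0 .
$$
Let $I\subset I_q$ be a compact interval that avoids this finite set. The left side is homogeneous of degree two in $(y_0,y_1)$. It is also continuous in $(y_0,y_1)$, in $x$ and in the recurrence coefficients. By compactness, there is $\delta>0$ such that, for large $n$,
$$
|D_{t_n}|+|D_{t_n+1}|\ge\delta\,S_{2t_n}^2\quad\text{on }I. \tag{11}
$$

By (3), the measures $S_{2t_n}^2\sigma$ converge weakly to $\omega_q$. For every open set $V\subset I$, (11) then gives
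$$
\omega_q(V)\le\liminf_n\int_VS_{2t_n}^2\,d\sigma\le\frac2\delta\,\sup_t\int_V|D_t|\,d\sigma .
$$
By (10) and outer regularity, every $\sigma$-null subset of the interior of $I$ is $\omega_q$-null, and hence Lebesgue-null. The set $\{\sigma'=0\}$ becomes $\sigma$-null after removing a Lebesgue-null set that carries the singular part of $\sigma$. Thus $\sigma'>0$ a.e. on $I$, and so a.e. on $I_q$. ∎

**Proof of (iii).** If $|Z|=0$, apply (i) to $\varphi\mu$.

Suppose $|Z|>0$. Lemma 4, applied to $\psi\mu$ for an arbitrary reweighting $\psi$, shows that the reweightings whose step-size has no finite limit are dense. For openness, the formula $c_k^2=N_k/N_{k-1}$ and the definition of $N_k$ as a minimum give
$$
|\log h_t(\varphi\mu)-\log h_t(\psi\mu)|\le2\,\|\log\varphi-\log\psi\|_\infty\quad\text{for all }t.
$$
The step-sizes are bounded away from zero, so they have a finite limit exactly when $\log h_t$ is a Cauchy sequence. Failure to be Cauchy persists under small uniform perturbations. This completes the proof of Theorem 2. ∎

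## 4. Convergence Rates at Each Iteration

Under their positivity assumption, Scieur and Pedregosa also showed that $\limsup_te_t^{1/t}=\rho(\kappa)^2$, where
$$
\kappa=\frac L\ell,\qquad\rho(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=\tanh\Big(\frac14\log\kappa\Big).
$$
The trace formula controls the progress of each single iteration, for every distribution.

**Theorem 5.** *Let $\mu$ be a spectral distribution with $\ell>0$, and let $\Gamma=\exp\int_Zd\lambda/\lambda\in[1,\kappa]$. Then*
$$
\rho(\kappa/\Gamma)^2\le\liminf_{t\to\infty}\frac{e_t}{e_{t-1}}\le\limsup_{t\to\infty}\frac{e_t}{e_{t-1}}\le\rho(\kappa\Gamma)^2 .
$$
*Both outer inequalities are equalities in cases (a) and (b) of Theorem 2(ii).*

*Proof.* The polynomial $P_{t-1}-P_t$ is $\lambda$ times a polynomial of degree less than $t$. Orthogonality therefore gives $\int P_{t-1}P_t\,d\mu=e_t$. For $J=J(\lambda\mu)$ we have $(J^{-1})_{ij}=\int Q_iQ_j\,d\mu$, and $Q_i$ is a multiple of $P_i$. Hence
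$$
\frac{e_t}{e_{t-1}}=\frac{(J^{-1})_{t-1,t}^2}{(J^{-1})_{t-1,t-1}\,(J^{-1})_{tt}} .
$$
Let $B$ be a right limit of $J$ along $t_n$. By (3), this ratio converges along $t_n$ to
$$
r=\frac{G_{-1,0}(0)^2}{G_{-1,-1}(0)\,G_{00}(0)}.
$$

If $B_{-1,0}=0$, then $r=0$ and $|\Sigma|=0$. In that case $\Gamma=\kappa$ and the bounds hold.

Otherwise, (2) shows that $G_{-1,0}^2/(G_{-1,-1}G_{00})=F^2$. Letting $z\to0$ in (6) gives
$$
\sqrt r=\tanh\Big(\frac12\int_\ell^L\xi(\lambda)\frac{d\lambda}{\lambda}\Big)
=\tanh\Big(\frac14\log\kappa+\frac12\int_Z\Big(\xi(\lambda)-\frac12\Big)\frac{d\lambda}\lambda\Big),
$$
because $\xi=\frac12$ on $\Sigma$. The last term has absolute value at most $\frac14\log\Gamma$, which proves the bounds.

In case (a), apply Lemma 3 to $A=E$ and $k=0$, with $\xi\equiv0$ or $\xi\equiv1$ on the gaps. By (9), both matrices are right limits of $J$, and they give the two extreme values of $r$. In case (b), the Baire argument of Step 3 applies unchanged to $e_t/e_{t-1}$, since $1/\lambda$ is bounded on $[\ell,L]$. ∎

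When $|Z|=0$, the ratio $e_t/e_{t-1}$ converges to Polyak's rate. When $\mu$ is singular, the bounds become $0$ and $\big(\frac{\kappa-1}{\kappa+1}\big)^2$, the worst-case rate of gradient descent. Theorem 5 interpolates between these two cases.

## 5. Discussion: How Convergence to PM Fails

**A gap in the spectrum.** Let $\mu$ be supported on $[\ell,a]\cup[b,L]$ with a positive density, where $0<\ell<a<b<L$. Put $g=\sqrt b-\sqrt a$. For almost every choice of the four endpoints, and for every such density,
$$
\liminf_t h_t=\frac{4}{(\sqrt L+\sqrt\ell+g)^2},\qquad\limsup_t h_t=\frac{4}{(\sqrt L+\sqrt\ell-g)^2}.
$$
The ratio $e_t/e_{t-1}$ oscillates between the Polyak rates for the condition numbers $\kappa a/b$ and $\kappa b/a$. A form of universality thus survives: the parameters do not converge, but the extremes of their oscillation do not depend on the density.

**Full support is not enough.** Take a density that vanishes exactly on a Cantor set of almost full measure in $[\ell,L]$, with $\ell>0$. Its support is the whole interval. By Theorem 2(ii)(b), after a generic reweighting the lower and upper limits of the step-size are close to $1/L$ and $1/\ell$.

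**Convergence without positivity is fragile.** The singular measures of Lubinsky (1991) and Totik (1992) have convergent recurrence coefficients. The reweighting in Theorem 2(iii) therefore cannot be omitted. The theorem shows that in every such example, convergence is destroyed by a reweighting that is uniformly as close to $1$ as we wish.

## 6. Conclusion and Perspectives

We have bounded the asymptotic distance between optimal methods and PM for every spectral distribution, with the best possible dependence on the set where the density vanishes. Almost everywhere positivity is exactly the condition under which convergence to PM is insensitive to the initialization.

Two questions remain. First, we proved attainment when the support is a finite union of intervals. This covers every set $Z$, but we do not know whether every distribution with a Cantor-like support has a reweighting that attains the bounds. Second, Theorem 2 bounds the momentum through $m_t=(q_t/p_t)^2$, but $p_t$ and $q_t$ need not be extremal at the same iterations. A closed form for the exact range of $m_t$ alone would complete the description.
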